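\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\var}{\mathrm{var}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\AAA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{{\sc Rapid mixing on sparse decomposable graphs\\ for every data set of small sample size}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the convergence times of the single-edge sampler of Giudici and Green, and of the junction tree sampler of Green and Thomas with its randomization step, for posteriors over sparse decomposable graphs on $n$ variables. No true graph is assumed and the posterior need not concentrate. The target is an edge penalty times arbitrary potentials on complete sets, each between $1/B$ and $B$. If every vertex is restricted to a bounded number of triangles, then for every fixed $B$, however large, and every penalty, the single-edge sampler has relaxation time of exact order $n^2$, and the junction tree sampler has relaxation time $O(n^3)$. This covers multinomial and standardized Gaussian data of any fixed sample size. If only the clique size is bounded, both times are polynomial provided that the penalty outweighs a fixed power of $B$. Under the usual sparsity priors this covers every multinomial data set with at most $c\log n$ observations, for some $c>0$. With a bound on clique size alone and no such penalty, there are bounded potentials for which the single-edge sampler takes exponential time.

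\vspace{5mm}
\noindent{\small{\em Some key words:} chordal graph, graphical model, junction tree, Markov chain Monte Carlo, model determination, spectral gap.}
\end{abstract}

\section{Graphical modelling and the speed of graph samplers}

\subsection{Introduction}

Posterior distributions over decomposable graphs are commonly explored by one of two Markov chains. That of Giudici and Green (1999) adds or removes one edge at a time. That of Green and Thomas (2013) makes local changes to a junction tree, which it occasionally redraws at random. Those papers establish convergence and assess its speed by experiment. The genetic application cited by Green and Thomas has over 100,000 variables but only hundreds of observations, so it is natural to ask how the number of steps grows with the number of variables when the sample is small.

Rapid mixing theorems for other model selection problems typically assume that the data are informative enough to draw the chain towards one true model. That argument is unavailable here. The posterior is spread over a vast number of graphs and has no symmetry, and decomposability couples distant edges. Local Bayes factors may also be large, so there might be competing modes, as in a spin system at low temperature.

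Our main result is that this does not slow the samplers, provided that each vertex lies in a bounded number of triangles. For arbitrary potentials of any fixed strength, the spectral gap of the single-edge sampler has the best possible order, and that of the junction tree sampler is inverse polynomial. A second result bounds only the clique size and lets the sample size grow logarithmically, but requires a sparsity prior. A third shows that the bound on triangles and the sparsity prior cannot both be dropped. Earlier work is discussed in Section~\ref{sec:disc}.

\subsection{Preliminaries on decomposable graphs}

The vertex set $V$ has $n\geq4$ elements. Cliques are maximal complete sets. Junction trees have nodes and links, and may have empty separators. We use the following standard facts (Frydenberg and Lauritzen, 1989; Lauritzen, 1996, Ch.~2).

A connected decomposable graph has a perfect numbering, in which the set $\pa(v)$ of earlier neighbours of each vertex $v$ after the first is non-empty and complete. We fix one such numbering for each graph. An edge $e$ of a decomposable graph $G$ is called removable if $G-e$ is decomposable, which happens exactly when $e$ lies in only one clique. Any decomposable spanning subgraph of $G$ can be reached by successively deleting removable edges. Every edge of $G$ either lies in a triangle or is a bridge, that is, lies on no cycle.

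We consider two model spaces. The space $\KK_k$ consists of the decomposable graphs on $V$ whose cliques have at most $k$ vertices, where $k\geq2$. The space $\TT_\Delta$ consists of those in which each vertex lies in at most $\Delta$ triangles, where $\Delta\geq1$. It contains all forests, and all decomposable graphs of maximum degree $d$ if $\binom d2\leq\Delta$. The second order Markov chain used as an example by Green and Thomas lies in $\TT_3$. When working in $\TT_\Delta$ we put $k=\Delta+2$, so that $\TT_\Delta\subseteq\KK_k$.

\subsection{Targets, samplers and main results}

On either space the target is $\pi(G)\propto w(G)$, where
\begin{equation}\label{eq:target}
w(G)=\lambda^{|E(G)|}\prod_{A\text{ complete in }G,\ |A|\geq2}\psi_A,
\qquad 0<\lambda\leq1,\quad B^{-1}\leq\psi_A\leq B .
\end{equation}
The potentials $\psi_A$ are otherwise arbitrary. Section~\ref{sec:models} shows that standard posteriors have this form.

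The single-edge sampler chooses a uniformly random pair of vertices and proposes to add or delete that edge. A sweep of the junction tree sampler first draws one of the $\mu(G)$ junction trees of the current graph uniformly (Thomas and Green, 2009). It then makes a fixed positive number of Metropolis--Hastings steps for the target $\pi(G)/\mu(G)$. Each step proposes, with equal probability, a connect or a disconnect move of Green and Thomas (2013, \S3), in either the single-edge or the multiple-edge version. In both samplers proposals outside the model space are rejected, and each step is skipped with probability $1/2$ to exclude negative eigenvalues.

Both samplers define reversible chains on graphs. Write $t_E$ and $t_J$ for their relaxation times, the reciprocals of their spectral gaps, counted in steps and sweeps respectively.

\begin{theorem}\label{th:main}
For all $\Delta$ and $B$ there is a constant $K$ such that, for every $n$ and every target \eqref{eq:target} on $\TT_\Delta$,
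$$
n(n-1)/2\leq t_E\leq Kn^2,\qquad t_J\leq K(n+\lambda n^3).
$$
\end{theorem}

\begin{theorem}\label{th:sparse}
For each $k$ there is a constant $C$ such that every target \eqref{eq:target} on $\KK_k$ with $\lambda\leq(2B)^{-C}$ has $t_E\leq(Bn)^C$ and $t_J\leq(Bn)^C$.
\end{theorem}

\begin{theorem}\label{th:hubs}
There is a constant $b$ such that, for every $\lambda\in(0,1]$ and all large $n\equiv5\pmod{10}$, some target \eqref{eq:target} on $\KK_4$ with $B=b/\lambda$ has $t_E\geq2^n$.
\end{theorem}

From any starting graph, total variation error $\varepsilon$ is reached within the relaxation time multiplied by $\log\{1/(\varepsilon\min\pi)\}$ (Levin and Peres, 2017, Ch.~12). Here $\log(1/\min\pi)=O\{n\log(Bn/\lambda)\}$ for fixed $k$.

From now on, $C$ denotes a constant depending only on $\Delta$ or $k$, and $K$ one that may also depend on $B$. Their values change from line to line. Except in Propositions~\ref{pr:transfer} and~\ref{pr:weak}, their proofs and Theorem~\ref{th:main}, we have $K\leq(2B)^C$. For instance, since a removable edge lies in just one clique,
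\begin{equation}\label{eq:ratio}
w(G)\leq\lambda B^{2^k}w(G-e)\leq K\lambda\,w(G-e).
\end{equation}

\section{Clusters, bridges and their perturbations}

\subsection{Separating clusters from bridges}

A cluster is a connected decomposable graph on a subset of $V$ that has no bridge and obeys the restriction defining the model space. Single vertices are trivial clusters; all others have at least three vertices. Expressions such as $|H|$, $u\in H$ and $H\cap H'$ refer to vertex sets. Clusters can be of any size, but in $\TT_\Delta$ their degrees are at most $2\Delta$.

Deleting the set $\Phi$ of bridges of $G$ leaves a disjoint union of clusters, the core $X$ of $G$. We identify a core with its set of non-trivial clusters and call the remaining vertices free. Conversely, a core $X$ and an edge set $\Phi$ arise in this way exactly when $\Phi$ is a forest after each cluster of $X$ is contracted to a point.

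Let $\nu$ be the distribution of the core under $\pi$. Given $X$, the law $P_X$ of $\Phi$ is proportional to $\prod_{e\in\Phi}a_e$, where $a_e=\lambda\psi_e$. If $F(X)$ is its normalizing constant, then
\begin{equation}\label{eq:core}
\nu(X)\propto F(X)\prod_{H\in X}w(H).
\end{equation}

\begin{lemma}\label{le:trees}
Each non-trivial cluster $H$ can be assigned a spanning tree $T_H$ so that a tree with $s$ vertices is assigned to at most $C^s$ clusters, and
$$
y(H):=w(H)/w(T_H)\leq(K\lambda^{1/3})^{|H|}.
$$
There are at most $C^ss!$ decomposable graphs on $s$ given vertices with cliques of size at most $k$.
\end{lemma}

\subsection{Cutting and reducing a cluster}

Work first in $\TT_\Delta$. To cut a non-trivial cluster $H$ at a vertex $v$, delete every edge meeting $v$ or a neighbour of $v$, and then delete all bridges. The resulting clusters $H_1,\ldots,H_j$, including trivial ones such as $\{v\}$, are the pieces. Let $R$ be the set of vertices within distance two of $v$ in $H$, so that $|R|\leq r:=1+2\Delta+4\Delta^2$. Call $v$ $\ell$-central if at least two pieces have $\ell$ or more vertices.

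\begin{lemma}\label{le:cuts}
Cuts in $\TT_\Delta$ have the following properties.
\begin{enumerate}
\item[(a)] Every deleted edge lies inside $R$, and every piece meets $R$ in a non-empty connected set. Hence $j\leq r$, and a given list of pieces arises from at most $C\prod_i|H_i|$ pairs $(H,v)$.
\item[(b)] $|H|^3\leq C\sum_{v\in H}\prod_i|H_i|$, where the product is over the pieces of the cut at $v$.
\item[(c)] For each integer $\ell\geq1$, if $|H|\geq C\ell$ then at least $|H|/(C\ell)$ vertices are $\ell$-central.
\end{enumerate}
\end{lemma}

The next operation is available in both spaces.

\begin{lemma}\label{le:reduce}
In $\TT_\Delta$ or $\KK_k$, at least half of the vertices $v$ of any non-trivial cluster $H$ admit a reduction $H^v$. This is a connected decomposable graph on the same vertices, obeying the restriction of the model space, with the following properties.
\begin{enumerate}
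\item[(a)] $w(H)\leq K\lambda\,w(H^v)$.
\item[(b)] $H^v$ has between $1$ and $C$ bridges, and a given graph equals $H^v$ for at most $C$ pairs $(H,v)$.
\item[(c)] A cluster of $H^v$ and one bridge end in it determine a set of at most $C$ vertices containing all bridge ends in that cluster.
\item[(d)] In $\TT_\Delta$, the clusters of $H^v$ are the pieces of the cut at $v$. In $\KK_k$, the graphs $H$ and $H^v$ have a common decomposable spanning subgraph that omits at most $C$ edges of each.
\end{enumerate}
\end{lemma}

These three lemmas are proved in Appendix 1.

\section{Bounding the spectral gap}

\subsection{A criterion for downward closed families}

Our aim is to bound $\var_\pi f$ by a multiple of
$$
\DD(f)=\sum_G\pi(G)\sum_{e\text{ removable in }G}\{f(G)-f(G-e)\}^2 .
$$
Decomposable graphs are not closed under deleting edges. Forests are, however, and cores are closed under deleting whole clusters. To such families we apply a known criterion, which comes from the Bochner method of Boudou et al.\ (2006) and appears in this form in Chen et al.\ (2025, Theorem 1.9 and its proof).

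\begin{lemma}\label{le:bochner}
Let $\nu$ be any positive distribution on a finite downward closed family of sets. Put $c_X(i)=\nu(X+i)/\nu(X)$ if $i\notin X$ and $X+i$ is in the family, and $c_X(i)=0$ otherwise. Suppose that $\theta<1$ and that, for every $X$ and every real vector $(b_i)$ indexed by the $i$ with $c_X(i)>0$,
\begin{equation}\label{eq:Q}
Q:=\sum_{i,j}c_X(i)\{c_{X+i}(j)-c_X(j)\}b_ib_j\leq\theta\sum_ic_X(i)b_i^2 .
\end{equation}
Then $\var_\nu g\leq(1-\theta)^{-1}\AAA(g)$ for all $g$, where $\AAA(g)=\sum_X\nu(X)\sum_{i\in X}\{g(X)-g(X-i)\}^2$.
\end{lemma}

The coefficients in $Q$ are symmetric. We shall bound such forms by Schur's test: for symmetric $M$ and positive weights $\omega_i$,
$$
\sum_{i,j}|M_{ij}b_ib_j|\leq\sum_ib_i^2\sum_j|M_{ij}|\,\omega_j/\omega_i .
$$

\begin{lemma}\label{le:forest}
Let $X$ be a core, $u$ a vertex and $T$ an edge set with $P_X(T\subseteq\Phi)>0$. Put $d_0=1+8B^2$. Under $P_X$:
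\begin{enumerate}
\item[(a)] $\var f\leq E\sum_{e\in\Phi}\{f(\Phi)-f(\Phi-e)\}^2$ for all $f$;
\item[(b)] given $T\subseteq\Phi$, the expected number of edges of $\Phi\setminus T$ at $u$ is at most $d_0$;
\item[(c)] given $T\subseteq\Phi$, and for each $T_0\subseteq T$, the expected number of subtrees of $\Phi$ that have $s$ vertices, contain $u$ and share exactly the edges $T_0$ with $T$ is at most $(8d_0)^s$.
\end{enumerate}
\end{lemma}

Appendix 2 proves both lemmas. Write $\bar f(X)=E_\pi(f\mid X)$. Bridges are removable, so Lemma~\ref{le:forest}(a) gives
\begin{equation}\label{eq:split}
E_\pi(f-\bar f)^2\leq\DD(f),\qquad\var_\pi f\leq\DD(f)+\var_\nu\bar f .
\end{equation}

\subsection{Local perturbations of the core}

In $\TT_\Delta$, a $q$-split is a triple $(X,R,X')$ as follows. The set $R$ has at most $q$ vertices and is connected in the core $X$. The core $X'$ is obtained from $X$ by deleting edges inside $R$, and each of its clusters meets $R$ in a connected set or not at all. A cut is an $r$-split, and removal of a cluster with at most $q$ vertices is a $q$-split. Put
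$$
\EE_q(g)=\sum_{q\text{-splits}}\nu(X)\{g(X)-g(X')\}^2 .
$$

\begin{proposition}\label{pr:transfer}
In $\TT_\Delta$, $\EE_q(\bar f)\leq K\DD(f)$, where $K$ depends only on $\Delta$, $B$ and $q$.
\end{proposition}

For $v\in H\in X$, let $X^v$ be the core obtained on replacing $H$ by the clusters of $H^v$.

\begin{proposition}\label{pr:strong}
In $\TT_\Delta$ or $\KK_k$ there is $\lambda_0=(2B)^{-C}$ such that, if $\lambda\leq\lambda_0$,
$$
\var_\nu g\leq C\sum_X\nu(X)\sum_{H\in X}\mathop{\mathrm{ave}}_v\,\{g(X)-g(X^v)\}^2,
$$
where the average is over the vertices of $H$ that admit a reduction.
\end{proposition}

\begin{proposition}\label{pr:weak}
In $\TT_\Delta$ there are $q$, $K$ and $n_0$, depending only on $\Delta$ and $B$, such that $\var_\nu g\leq K\EE_q(g)$ whenever $\lambda_0\leq\lambda\leq1$ and $n\geq n_0$.
\end{proposition}

The proofs are in Appendices 3--5. Proposition~\ref{pr:weak} is the central step, because there the interaction between clusters is not small. A determinant calculation first replaces \eqref{eq:core} by a product over disjoint clusters. Small clusters that overlap nearly always do so in a single vertex, and such overlaps contribute a negative semidefinite term to \eqref{eq:Q}, whatever the weights. Large clusters are then shown to be rare, using Lemma~\ref{le:cuts}(b), and are broken up using Lemma~\ref{le:cuts}(c).

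\subsection{The two samplers}

Appendix 6 proves the following comparison.

\begin{proposition}\label{pr:jt}
In $\TT_\Delta$ or $\KK_k$, the Dirichlet form of a sweep of the junction tree sampler is at least $\DD(f)/\{K(n+\lambda n^3)\}$.
\end{proposition}

By \eqref{eq:ratio}, the Dirichlet form of the single-edge sampler is at least $\DD(f)/(Kn^2)$.

\begin{proof}[Proof of Theorem \ref{th:main}]
For the upper bounds it suffices that $\var_\pi f\leq K\DD(f)$. When $n\geq n_0$, Propositions~\ref{pr:strong} and~\ref{pr:weak} give $\var_\nu\bar f\leq K\EE_q(\bar f)$ for all $\lambda$, on taking $q\geq r$. Now apply Proposition~\ref{pr:transfer} and \eqref{eq:split}. When $n<n_0$, join each graph to the empty graph $G_0$ by deleting removable edges. By \eqref{eq:ratio}, $\var_\pi f\leq E_\pi\{f-f(G_0)\}^2\leq K\DD(f)$.

For the lower bound, take the indicator of an edge that has probability $p$. Its variance is at least $\min(p,1-p)/2$ and its Dirichlet form is at most $\min(p,1-p)/\{n(n-1)\}$.
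\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sparse}]
For $G$ with core $X$, form $G^v$ by replacing $H$ by $H^v$. Its core is $X^v$. With $h=f-\bar f$,
$$
\bar f(X)-\bar f(X^v)=\{f(G)-f(G^v)\}-h(G)+h(G^v).
$$
By Lemma~\ref{le:reduce}(d), at most $C$ single-edge moves lead from $G$ down to a common subgraph and up to $G^v$. By Lemma~\ref{le:reduce}(a) and \eqref{eq:ratio}, each graph on the way has probability at least $\pi(G)/K$. It differs from $G$ in at most $C$ edges, so it arises from at most $n^C$ pairs $(G,v)$. Square the display, multiply by $\pi(G)$ and sum. Proposition~\ref{pr:strong} and \eqref{eq:split} then give $\var_\pi f\leq Kn^C\DD(f)$, with $K\leq(2B)^C$.
\end{proof}

\section{Statistical models and a slowly mixing example}\label{sec:models}

\subsection{Posterior distributions}

Take the prior proportional to $\lambda^{|E(G)|}$ on the model space, and $N$ observations. Under a strong hyper Markov prior (Dawid and Lauritzen, 1993), the marginal likelihood is a product of terms $m(A)$ over cliques divided by the same product over separators, with $m(\emptyset)=1$. Put
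$$
\log\psi_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\log m(A').
$$
A complete set lies in exactly one more clique than separators, so the posterior has the form \eqref{eq:target}, with $\log B\leq2^k\max_{|A|\leq k}|\log m(A)|$. We consider three models, with all hyperparameters fixed.

\begin{enumerate}
\item[(i)] Multinomial data with a bounded number of levels, under the hyper-Dirichlet prior that spreads a fixed total mass evenly over the cells. If $\vartheta$ is the smallest cell probability in the margin $A$, then $1\geq m(A)\geq E(\vartheta^N)\geq(E\vartheta)^N$. Hence $\log B=O(N)$.
\item[(ii)] The graphical Gaussian intra-class model of Green and Thomas (2013), given its variance and a correlation in $(-1/(k-1),1)$, with each variable scaled to have sum of squares at most $N$. Here $m(A)$ is a Gaussian density, and $\log B=O(N)$.
\item[(iii)] Zero-mean Gaussian data $Y$, scaled in the same way, under a hyper-inverse Wishart prior with identity scale. Here $m(A)$ is an explicit product of gamma factors and a power, of order $N$, of $\det(I+Y_A^TY_A)\in[1,(1+N)^k]$. Hence $\log B=O\{N\log(N+1)\}$.
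\end{enumerate}

\begin{corollary}
In models (i)--(iii), the following hold uniformly over all data sets.
\begin{enumerate}
\item[(a)] On $\TT_\Delta$, for fixed $\Delta$ and $N$ and any $\lambda\leq1$, $t_E=\Theta(n^2)$ and $t_J=O(n+\lambda n^3)$.
\item[(b)] On $\KK_k$, for fixed $k$ and $\gamma>0$, there is $c>0$ such that $t_E$ and $t_J$ are polynomial in $n$ whenever $\lambda\leq n^{-\gamma}$ and $N\leq c\log n$. In model (iii) the last condition is replaced by $N\log(N+1)\leq c\log n$.
\end{enumerate}
\end{corollary}

Part (b) includes the prior of Jones et al.\ (2005), in which $\lambda$ is of order $1/n$.

\subsection{Competing hubs}

We prove Theorem~\ref{th:hubs}. Multiplying the edge potentials by $1/\lambda$ cancels the penalty, so take $\lambda=1$. Let $n=10m+5$. Five vertices are hubs, and each pair of hubs owns a group of $m$ other vertices. An edge from a vertex to one of its two owners has potential $b$. All other potentials are $1$.

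In $\KK_4$ at least one edge between hubs is missing. Two non-adjacent hubs have at most three common neighbours, because these form a complete set. By Lemma~\ref{le:trees}, the graphs missing two or more hub edges therefore have total weight at most $C^nn!\,b^{18m+6}$.

Let $\Omega_e$ consist of the graphs in which $e$ is the only missing hub edge. Arrange each group as a path and join all its vertices to both owners, or to just one owner for the group of $e$. This shows that $\Omega_e$ has weight at least $(m!/2)^{10}b^{19m}$. A move out of $\Omega_e$ leads to a graph missing two hub edges, and $\pi(\Omega_e)\leq1/10$ by symmetry. The indicator of $\Omega_e$ thus bounds the spectral gap by $C^nb^{6-m}$. This is at most $2^{-n}$ for a large constant $b$ and all large $n$. \qed

\section{Discussion}\label{sec:disc}

\subsection{Other work on sampling decomposable graphs}

Meil\u{a} and Jaakkola (2006) average exactly over trees using the matrix-tree theorem, and weighted forests can be sampled by the matroid results of Anari et al.\ (2019). With cliques of size three, optimization is already NP-hard (Srebro, 2003). Kangas et al.\ (2015) average and sample over decomposable graphs in exponential time.

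For uniform targets, Sun and Bez\'akov\'a (2020) give ergodic chains, and Kijima et al.\ (2010) show that single-edge moves can be exponentially slow when some edges are forced and others forbidden. H\'ebert-Johnson et al.\ (2023) sample uniformly in polynomial time by dynamic programming, and Castellv\'i et al.\ (2023) find the asymptotic number of graphs with bounded cliques. These last two methods rely on symmetry between the vertices, which data destroy.

Yang et al.\ (2016) and Zhou and Chang (2023) prove rapid mixing for variable selection and for equivalence classes of directed graphs, under conditions that make the posterior concentrate. We know of no earlier polynomial bound for either of our samplers that holds for arbitrary data on a space larger than that of forests.

\subsection{Other work on the methods used here}

That a positive definite repulsion yields a spectral gap at every activity was shown for particle systems by Kondratiev et al.\ (2013). Lemma~\ref{le:forest}(a) is the matroid example of Chen et al.\ (2025), who also apply their criterion to matchings. Our moment recursion is modelled on the tree-graph inequalities of Aizenman and Newman (1984), and the comparison of forests with trees follows McDiarmid et al.\ (2005). Partition functions with weights of bounded ratio were approximated to within polynomial factors, for hypergraph matchings, by Barvinok and Samorodnitsky (2011).

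\subsection{Limitations}

The constant obtained in Theorem~\ref{th:main} grows at least exponentially in $B$, so the theorem describes scaling in $n$ and does not supply practical run lengths. We do not know whether polynomial dependence on $B$ holds in $\TT_\Delta$ for all penalties when $B$ is a small power of $n$. Theorem~\ref{th:hubs} shows that the condition of Theorem~\ref{th:sparse} cannot be improved for general potentials except in its constants, but its example is not derived from a data set. The results do not cover the junction tree sampler without randomization, joint updating of hyperparameters, or sample sizes beyond those stated.

\section*{Appendices}

\subsection*{Appendix 1: Proofs of the combinatorial lemmas}

\begin{proof}[Proof of Lemma \ref{le:trees}]
Let $T_H$ join each vertex $v$ after the first to the last member $p(v)$ of $\pa(v)$. Since $\pa(v)\subseteq\{p(v)\}\cup\pa\{p(v)\}$, the graph is determined by the rooted tree and one of at most $2^k$ choices at each vertex. Applying this to each component, and counting rooted forests by Cayley's formula, gives the last assertion too.

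Now grow $H$ from one vertex, each time adding a triangle that contains an edge leaving the current set. A step adds one vertex and two edges, or two vertices and three edges. So $H$ has at least $(|H|-1)/2\geq|H|/3$ more edges than $T_H$. It has at most $2^k|H|$ complete sets, and the bound on $y(H)$ follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:cuts}]
Let $A$ consist of $v$ and its neighbours.

(a) A bridge of $H-A$ lay in a triangle of $H$ with third vertex in $A$, so all deleted edges lie inside $R$. Every piece meets a deleted edge, and hence meets $R$. Let $D$ be a component of $H-A$, and suppose that $D\cap R$ is disconnected. Take a shortest path in $D$ between different components of $D\cap R$. It has length at least two, and its interior has no neighbour in $A$. Together with a shortest path through $A$ between its ends, it forms a chordless cycle of length at least four. So $D\cap R$ is connected. A path between two vertices of one piece uses no bridge of $H-A$, so each piece also meets $R$ in a connected set.

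As degrees are bounded, there are at most $C|H_i|$ choices for $H_i\cap R$. Given $R$, there are at most $C$ choices for $v$ and the deleted edges.

(b) Given three distinct vertices, choose a clique containing each. Let $v$ belong to the median of these three nodes in a junction tree. That clique lies in $A$, and it separates any two of the three vertices that are outside it. So the three vertices fall in different pieces of the cut at $v$. Counting ordered triples gives $|H|(|H|-1)(|H|-2)\leq r^3\sum_v\prod_i|H_i|$.

(c) A junction tree of $H$ has at least $|H|/k$ nodes. Its separators are non-empty and each vertex lies in at most $C$ cliques, so its degrees are at most $C$. Delete links one at a time for as long as both resulting parts have at least $r\ell$ nodes. Each final part has a node all of whose branches have fewer than $r\ell$ nodes, and so has at most $C\ell$ nodes. Thus at least $|H|/(C\ell)-1$ links are deleted.

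Take one of these, with separator $S$, and any $v\in S$. Each side of the link contains at least $r\ell$ vertices outside $S$, because each clique contributes a vertex absent from its neighbour in the direction of the link. Since $S\subseteq A$ and there are at most $r$ pieces, $v$ is $\ell$-central. Each vertex serves at most $C$ links.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:reduce}]
In $\TT_\Delta$, for every $v$, let $H^v$ consist of the pieces of the cut and a set of deleted edges forming a spanning tree on them. This is a proper decomposable subgraph of $H$ missing at most $r^2$ edges, so \eqref{eq:ratio} gives (a). The set $R$ is connected in $H^v$ and contains all its bridges, which gives (b). Lemma~\ref{le:cuts}(a) gives (c).

In $\KK_k$, the cluster has fewer than $k|H|$ edges, so at most $|H|/(2k)$ vertices have degree above $4k^2$. These and their earlier neighbours number at most $|H|/2$. Let $v$ be any other vertex.

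If $v$ has no later neighbour, its neighbours form a complete set. Let $u$ be the last of them in the perfect numbering of $H-v$, and delete all edges at $v$ except $vu$. Given $H^v$ and $v$, the lost neighbours form a subset of the earlier neighbours of $u$ in $H-v$, so there are at most $2^k$ choices for $H$. The only possible bridge besides $vu$ joins the neighbours of $v$, when there are exactly two.

Otherwise choose a later neighbour $u$; both $u$ and $v$ have degree at most $4k^2$. Contract $v$ into $u$, and reattach $v$ as a leaf at $u$. Replacing $v$ by $u$ throughout a junction tree shows that contraction preserves decomposability and the bound on cliques. Every edge not at $u$ still lies in a triangle, and $u$ has degree at most $8k^2$. To recover $H$, it suffices to say which neighbours of $u$ were adjacent to $u$, to $v$ or to both.

In both cases $vu$ is a bridge and all bridges meet $u$, which gives (b) and (c). The number of edges falls, because $vu$ lay in a triangle, and at most $C$ complete sets change; this gives (a). For (d), delete from $H$ all edges at $v$ except $vu$.
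\end{proof}

\subsection*{Appendix 2: The criterion, and random forests}

\begin{proof}[Proof of Lemma \ref{le:bochner}]
Put $D_ig(X)=g(X+i)-g(X)$. The form $\AAA$ belongs to the self-adjoint operator
$$
\Gamma g(X)=\sum_{j\in X}D_jg(X-j)-\sum_jc_X(j)D_jg(X),
$$
whose kernel consists of the constants. Direct subtraction gives
\begin{multline*}
D_i\Gamma g(X)=D_ig(X)+\sum_{j\in X}D_iD_jg(X-j)-\sum_jc_{X+i}(j)D_iD_jg(X)\\
-\sum_j\{c_{X+i}(j)-c_X(j)\}D_jg(X).
\end{multline*}
Let $g$ be a non-constant eigenfunction with eigenvalue $\gamma$. Multiply by $\nu(X+i)D_ig(X)$ and sum over $X$ and $i$. The left side gives $\gamma\AAA(g)$, and the first term on the right gives $\AAA(g)$. After replacing $X$ by $X+j$ in the second term, the second and third together give $\sum\nu(X+i+j)\{D_iD_jg(X)\}^2\geq0$. The last gives at least $-\theta\AAA(g)$. Hence $\gamma\geq1-\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:forest}]
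(a) Group the edges that can be added to a forest by the pair of components that they join. Then $Q$ is minus the sum over groups of $(\sum a_eb_e)^2$, so Lemma~\ref{le:bochner} applies with $\theta=0$.

(b) Conditioning on $T\subseteq\Phi$ amounts to contracting $T$. So it suffices to treat $T=\emptyset$ with an arbitrary partition of $V$ contracted. Let $p_d$ be the probability that $u$ has degree $d$. If $d\geq2$, at least $d-1$ of the edges $uv$ lead to branches containing at most $n/2$ vertices. Replace such an edge by $u'v$, where $u'\neq u$ is outside the branch; there are at least $n/2-1\geq n/4$ choices. The weight falls by at most a factor $B^2$, and each resulting forest arises at most $2n$ times. Thus $(d-1)p_d\leq8B^2p_{d-1}$. Sum over $d$.

(c) Root the subtree at $u$, order children by label and mark the edges in $T_0$. There are at most $8^s$ marked plane trees. Embed one of them a vertex at a time. The image of a marked edge is determined by $T_0$. For an unmarked edge, apply (b), conditioning on $T$ and the edges already used: the conditional probabilities of its possible images sum to at most $d_0$.
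\end{proof}

\subsection*{Appendix 3: From splits to single edges}

\begin{proof}[Proof of Proposition \ref{pr:transfer}]
Put $h=f-\bar f$ and $D=2qd_0$. Fix a core $X$. Consider pairs $(R,T)$ such that $|R|\leq q$, $T$ is an edge set inside $R$ with $P_X(T\subseteq\Phi)>0$, and $R$ is connected in $X\cup T$. Let $I_{R,T}$ indicate that $T\subseteq\Phi$ and at most $D$ edges of $\Phi\setminus T$ meet $R$. By Lemma~\ref{le:forest}(b), $E_XI_{R,T}\geq P_X(T\subseteq\Phi)/2$. With $b_{R,T}=E_X(h\mid I_{R,T}=1)$, we claim that
\begin{equation}\label{eq:bessel}
\beta:=\sum_{R,T}P_X(T\subseteq\Phi)\,b_{R,T}^2\leq KE_Xh^2 .
\end{equation}

Let $S=\sum b_{R,T}I_{R,T}$. Then $\beta/2\leq E_X(hS)\leq(E_Xh^2\,\var S)^{1/2}$. Deleting $e\in\Phi$ can change $I_{R,T}$ only if $T\subseteq\Phi$, $e$ meets $R$, and at most $D+1$ edges of $\Phi\setminus T$ meet $R$. In that case $R$ is connected in $X\cup\Phi$ and its vertices have degree at most $K$. So, given $\Phi$, at most $K$ pairs qualify for each edge, and at most $K$ edges qualify for each pair. Lemma~\ref{le:forest}(a) and the Cauchy--Schwarz inequality give $\var S\leq K\beta$, which proves \eqref{eq:bessel}.

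Now take a split $(X,R,X')$. Choose a set $T$ of deleted edges forming a spanning tree on the clusters of $X'$ that meet $R$. Then $R$ is connected in $X'\cup T$. The map $G=(X,\Phi)\mapsto G'=(X',\Phi\cup T)$ is a bijection onto the graphs that have core $X'$ and contain $T$, and it multiplies weights by a constant. By \eqref{eq:ratio}, $\nu(X)\leq K\nu(X')P_{X'}(T\subseteq\Phi)$. Moreover,
$$
\bar f(X)-\bar f(X')=E_X\{f(G)-f(G')\mid I_{R,\emptyset}=1\}-E_X(h\mid I_{R,\emptyset}=1)+E_{X'}(h\mid I_{R,T}=1).
$$
Square, multiply by $\nu(X)$ and sum over splits. Each $(X,R)$ and each $(X',R,T)$ occurs at most $2^{q^2}$ times. So by \eqref{eq:bessel} and \eqref{eq:split}, the last two terms contribute at most $K\DD(f)$.

For the first term, pass from $G$ to $G'$ by deleting at most $q^2$ removable edges. Each graph $G''$ on the way has $\pi(G'')\geq\pi(G)/K$. In it, $R$ is connected, has vertices of degree at most $K$, and contains the edge $e$ about to be deleted. Hence a given step $(G'',e)$ is used by at most $K$ combinations of a split and a forest. This term therefore also contributes at most $K\DD(f)$.
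\end{proof}

\subsection*{Appendix 4: Strong penalties}

We use the following device here and in Appendix 5. For each $X$ and $H\in X$, choose a random sequence $X,X_0,X_1,\ldots,X-H$ of at most $C$ steps, in which every step after the first removes one cluster. Put
$$
\Lambda=\sum_X\nu(X)\sum_{H\in X}E\{g(X)-g(X_0)\}^2,\qquad
\kappa=\max_{X',\,H'\in X'}\ \sum_{X,\,H\in X}\frac{\nu(X)}{\nu(X')}\,p(X,H;X',H'),
$$
where $p$ is the probability that some step after the first goes from $X'$ to $X'-H'$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:absorb}
\AAA(g)\leq C\Lambda+C\kappa\AAA(g).
\end{equation}
So $\AAA(g)\leq2C\Lambda$ once $\kappa$ is small enough.

\begin{proof}[Proof of Proposition \ref{pr:strong}]
We first verify \eqref{eq:Q}. For a cluster $H$ on free vertices of $X$, replacing $H$ by $T_H$ shows that $c_X(H)=y(H)P_X(T_H\subseteq\Phi)$. Put $M_{HH'}=y(H)y(H')P_X(T_H\cup T_{H'}\subseteq\Phi)$. Then $c_X(H)c_{X+H}(H')$ equals $M_{HH'}$ if the clusters are disjoint, and is zero otherwise. With $S=\sum_Hy(H)b_H1(T_H\subseteq\Phi)$,
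$$
Q=\var S-\sum_{H\cap H'\neq\emptyset}M_{HH'}b_Hb_{H'}.
$$
Lemma~\ref{le:forest}(a) bounds $\var S$ by $\sum e_{HH'}M_{HH'}b_Hb_{H'}$, where $e_{HH'}$ counts the common edges of the two trees. Hence $Q\leq\sum|H\cap H'|\,M_{HH'}|b_Hb_{H'}|$.

Apply Schur's test with $\omega_H=4^{|H|}$. Sum over a common vertex and over the at most $2^{|H|}$ sets of common edges. Lemmas~\ref{le:trees} and~\ref{le:forest}(c) show that \eqref{eq:Q} holds with
$$
\theta=\max_H|H|\,2^{-|H|}\sum_{s\geq3}(K\lambda^{1/3})^s .
$$
Choose $\lambda_0$ so that the series is at most $1$. Then $\theta\leq1/2$ and $\var_\nu g\leq2\AAA(g)$.

Next choose $v$ uniformly among the vertices of $H$ admitting a reduction. Put $X_0=X^v$, and remove the non-trivial clusters of $H^v$ in a fixed order. Consider a step from $X'$ to $X'-H'$. Call a cluster $H_i$ of $H^v$ absent if it has already been removed. Let $T$ consist of the bridges of $H^v$ and the trees $T_{H_i}$ of the absent clusters. By Lemma~\ref{le:reduce}(a),
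$$
\nu(X)/\nu(X')\leq K\lambda\,P_{X'}(T\subseteq\Phi)\prod_{\text{absent}}y(H_i).
$$

We sum this over $H^v$ by exploring outwards from $H'$, writing the probability as a product of conditional probabilities. A first bridge end in $H'$ has $|H'|$ choices, which is offset by the probability, at most $2/|H|\leq2/|H'|$, of choosing $v$. Each of the at most $C$ bridges then starts at one of at most $C$ known vertices, by Lemma~\ref{le:reduce}(c). Summing over its other end $u$ gives a factor at most $d_0$. The cluster reached is either the cluster of $X'$ containing $u$, which involves no choice, or is absent. In the latter case its tree uses only new edges, and summing over it gives at most $\sum_{s\geq3}(K\lambda^{1/3})^s\leq1$.

Finally, $H^v$ and $X'$ determine $(X,H,v)$ up to $C$ choices. Hence $\kappa\leq K\lambda$. Reduce $\lambda_0$ if necessary and apply \eqref{eq:absorb}.
\end{proof}

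\subsection*{Appendix 5: Weak penalties}

This appendix proves Proposition~\ref{pr:weak}. Absorb $\lambda$ into the edge potentials, replacing $B$ by $B/\lambda_0$, so that $B^{-1}\leq a_e\leq B$. We shall choose a large integer $L$, and then take $n$ large in terms of $L$. Constants $K$ do not depend on $L$, whereas constants $K_L$ may.

\paragraph{Step 1: a product form.}
Put $a_{uu}=1$, $d_u=\sum_va_{uv}$ and $d(H)=\sum_{u\in H}d_u$. Let $F_j$ be the part of $F(X)$ due to forests with $j$ components. A forest with $j+1$ components can be extended by at least $j(n-j)$ edges, and one with $j$ components has at most $n-j$ edges. So $F_{j+1}\leq BF_j/j$, and $F_1\leq F(X)\leq e^BF_1$.

On all the clusters of $X$, including trivial ones, define the reversible stochastic matrix $M_{HH'}=\sum_{u\in H,v\in H'}a_{uv}/d(H)$. Let its eigenvalues be $1,\beta_2,\beta_3,\ldots$. The matrix-tree theorem gives
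$$
F_1=\frac{\prod_Hd(H)}{\sum_ud_u}\prod_{i\geq2}(1-\beta_i).
$$
Each entry $M_{HH'}$ is within a factor $B^2$ of $|H'|/n$. Hence $|\beta_i|\leq1-B^{-2}$ by Doeblin's bound, $0\leq\mathrm{tr}\,M\leq B^2$ and $\mathrm{tr}\,M^2\leq B^4$. As $|\log(1-\beta_i)+\beta_i|\leq B^2\beta_i^2$, the last product lies between $1/K$ and $K$. So $\nu$ is within a factor $K$ of the distribution proportional to
$$
\prod_{H\in X}z(H),\qquad z(H)=w(H)\,d(H)\Big/\prod_{u\in H}d_u .
$$
Passing to this distribution changes variances and $\EE_q$ by at most a factor $K$, and we call it $\nu$ from now on.

Trivial clusters have $z=1$. Since degrees in clusters are bounded, exchanging two labels of $V$ changes $z(H)$ by at most a factor $K$. Also $z(H)\leq K^{|H|}n^{1-|H|}$. So by Lemma~\ref{le:trees}, for distinct $u,v$ and any set $A$,
\begin{equation}\label{eq:pair}
\sum_{H:\ |H|=s,\ \{u,v\}\subseteq H\subseteq A\cup\{u,v\}}z(H)\leq\frac{K^s}{n}\left(\frac{|A|}{n}\right)^{s-2}.
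\end{equation}
Finally, a cut has $w(H)\leq K\prod w(H_i)$, and so
\begin{equation}\label{eq:zcut}
z(H)\leq Kn|H|\prod_i\frac{z(H_i)}{n|H_i|}.
\end{equation}

\paragraph{Step 2: small clusters.}
Call a cluster small if it has at most $L$ vertices, and large otherwise. For $W\subseteq V$, let $Z(W)$ be the total $z$-weight of the cores on $W$ with only small clusters, and let $P^W$ be the corresponding distribution. For this distribution, \eqref{eq:Q} involves the non-trivial small clusters on free vertices, and
\begin{align*}
Q&=-\sum_{H\cap H'\neq\emptyset}z(H)z(H')b_Hb_{H'}\\
&=-\sum_u\Big\{\sum_{H\ni u}z(H)b_H\Big\}^2+\sum_{|H\cap H'|\geq2}(|H\cap H'|-1)z(H)z(H')b_Hb_{H'} .
\end{align*}
By \eqref{eq:pair} and Schur's test with equal weights, $Q\leq(K_L/n)\sum z(H)b_H^2$. Thus, for large $n$ and every $W$,
\begin{equation}\label{eq:small}
\var^Wg\leq2E^W\sum_{H\in X}\{g(X)-g(X-H)\}^2=2E^W\sum_Hz(H)\{g(X+H)-g(X)\}^2,
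\end{equation}
where the last sum is over the non-trivial small clusters on the free vertices in $W$.

\paragraph{Step 3: moments of cluster sizes.}
For a cluster $H\subseteq W$ of any size, put
$$
x_W(H)=z(H)Z(W\setminus H)/Z(W),\qquad\xi_W(H)=x_W(H)/n,
$$
and put both equal to zero if $H\not\subseteq W$. For small $H$, $x_W(H)$ is the probability under $P^W$ that $H$ is a cluster. List the pieces of a cut in any order and put $W_i=W\setminus(H_1\cup\cdots\cup H_{i-1})$. The ratios of $Z$ telescope, so \eqref{eq:zcut} gives
\begin{equation}\label{eq:xcut}
\xi_W(H)\leq K|H|\prod_i\xi_{W_i}(H_i)/|H_i| .
\end{equation}

Define $m_t(s)=\max_W\sum_{|H|\leq s}|H|^t\xi_W(H)$. Clusters partition $W$, so $m_1(L)\leq1$. For non-trivial $H$ and $t\geq1$, Lemma~\ref{le:cuts}(b) and \eqref{eq:xcut} give
$$
|H|^{t+1}\xi_W(H)\leq K\sum_v|H|^{t-1}\prod_i\xi_{W_i}(H_i).
$$
List the largest piece first, so that $|H|\leq r|H_1|$. Sum over $H$ using Lemma~\ref{le:cuts}(a), and then over the pieces from last to first. Trivial $H$ contribute at most $1$, so
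$$
m_{t+1}(s+1)\leq1+Kr^{t-1}m_t(s)\max\{1,m_1(s)\}^r .
$$
If $s\geq L$ and $m_1(s)\leq2$, it follows that $m_2(s+1)\leq K$. Then $m_1(s+1)\leq1+K/L\leq2$, provided that $L$ is large. By induction $m_1(n)\leq2$, and the recursion bounds every $m_t(n)$ independently of $L$ and $n$. We need only $t\leq7$.

Now fix $u\in W$. Cut each non-trivial $H\ni u$ at $u$, and list $\{u\}$ first in \eqref{eq:xcut}. Using $|H|\leq r\prod|H_i|$ and $m_3(n)\leq K$, we obtain
\begin{equation}\label{eq:vertex}
\sum_{H\ni u}|H|^2x_W(H)\leq Kx_W(\{u\})\leq K .
\end{equation}
The left side is at least $1$, because $u$ lies in some small cluster. Hence
\begin{equation}\label{eq:first}
1\leq Z(W)/Z(W-u)\leq K .
\end{equation}

\paragraph{Step 4: second differences.}
We show that for distinct $u,v\notin W$ and large $n$,
\begin{equation}\label{eq:second}
\left|\log\frac{Z(W+u+v)Z(W)}{Z(W+u)Z(W+v)}\right|\leq\frac{KL^4}{n}.
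\end{equation}
For a set $A\not\ni u$, let $U_u(A)\geq1$ be the sum of $z(H)$ over small clusters with $u\in H\subseteq A+u$. For $i\in A$, let $U_{ui}(A)$ be the part due to clusters containing $i$. Then
\begin{equation}\label{eq:U}
U_{ui}(A)\leq\frac{KL}{n}U_u(A),\qquad\sum_{\text{small }H\subseteq A}z(H)\leq KnU_u(A).
\end{equation}
If $|A|/n$ is below a small constant independent of $L$, the first bound follows by summing \eqref{eq:pair} over $s$. Otherwise, exchanging labels gives $U_{ui}\leq KU_{ui'}$ for every $i'\in A$, and $\sum_{i'}U_{ui'}\leq LU_u$. The second bound follows by exchanging $u$ with each vertex of $A$ in turn.

Let $A$ be the set of free vertices under $P^W$. Then $E^WU_u=Z(W+u)/Z(W)$, which lies in $[1,K]$ by \eqref{eq:first}. Adding a small cluster $H$ reduces $U_u$ by at most $\sum_{i\in H}U_{ui}\leq KL^2U_u/n$. So \eqref{eq:small} and \eqref{eq:U} give
$$
\var^WU_u\leq KL^4E^W(U_u^3)/n .
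$$
Since $U_u\leq K_L$ always, this variance is at most $K_L/n$. Consequently $E^W(U_u^3)\leq K+K_L/n$, and for large $n$ we have $\var^WU_u\leq KL^4/n$.

The ratio $Z(W+u+v)/Z(W)$ is the expectation of $U_uU_v$ with two corrections. We must subtract overlapping pairs of clusters, of weight at most $\sum_{i\in A}U_{ui}U_{vi}\leq KL^2U_uU_v/n$. We must add clusters containing both $u$ and $v$, of weight $U_{uv}(A+v)$. By \eqref{eq:U} this is at most $(KL/n)\{U_u(A)+U_{uv}(A+v)\}$, and hence at most $2KLU_u(A)/n$ for large $n$. Thus the ratio differs from $E^WU_u\,E^WU_v\geq1$ by at most $KL^4/n$, which proves \eqref{eq:second}.

\paragraph{Step 5: large clusters.}
Let $Y$ be the set of large clusters of $X$, and $W_Y$ the set of vertices outside them. Given $Y$, the rest of $X$ has law $P^{W_Y}$. The law $\hat\nu$ of $Y$ is supported on a downward closed family, with $c_Y(H)=x_{W_Y}(H)$.

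For $u\in W$ and $H'\subseteq W-u$, the logarithm of $x_{W-u}(H')/x_W(H')$ is a sum of $|H'|$ second differences. Use \eqref{eq:second} for these clusters and \eqref{eq:vertex} for those containing $u$. This gives
$$
\sum_{H'\text{ large}}|H'|\,|x_{W-u}(H')-x_W(H')|
\leq\frac KL+KL^4\sum_{H'\text{ large}}|H'|^2\{\xi_W(H')+\xi_{W-u}(H')\}\leq\frac KL,
$$
because $m_7(n)\leq K$. Take $L$ so large that this is at most $1/2$. Removing the vertices of $H$ one at a time, we find $\sum_{H'}|H'|\,|c_{Y+H}(H')-c_Y(H')|\leq|H|/2$. Schur's test with $\omega_H=|H|$ then gives \eqref{eq:Q} with $\theta=1/2$. With $\hat g(Y)=E(g\mid Y)$, we conclude from this and \eqref{eq:small} that
\begin{equation}\label{eq:two}
\var\,\hat g\leq2\AAA(\hat g),\qquad E\,\var(g\mid Y)\leq2\EE_L(g),
\end{equation}
where $\AAA$ refers to $\hat\nu$.

\paragraph{Step 6: breaking up large clusters.}
Put $\ell=\lceil L^{1/2}\rceil$, and take $L$ large enough for Lemma~\ref{le:cuts}(c) to apply to all large clusters. Cut $H\in Y$ at a uniformly random $\ell$-central vertex; each has probability at most $C\ell/|H|$. Form $Y_0$ by replacing $H$ by its large pieces, and then remove these in a fixed order. We apply \eqref{eq:absorb} to $\hat\nu$ and $\hat g$.

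Consider a step from $Y'$ to $Y'-H'$. Call a piece present if it belongs to $Y'$, and absent otherwise, so that all small pieces are absent. By \eqref{eq:zcut}, telescoping from $W_{Y'}$ over the absent pieces,
$$
\frac{\hat\nu(Y)}{\hat\nu(Y')}\leq Kn|H|\prod_{\text{present}}\frac1{n|H_i|}\prod_{\text{absent}}\frac{\xi_{W_i}(H_i)}{|H_i|}.
$$
Multiply by $C\ell/|H|$ and use Lemma~\ref{le:cuts}(a). This bounds $\kappa$ by $K\ell$ times a sum over lists of the pieces other than $H'$, in which a present piece carries a factor $1/n$ and an absent one a factor $\xi_{W_i}(H_i)$.

Summing over a present piece gives at most $1/L$, since $Y'$ has at most $n/L$ members. Summing over an absent piece gives at most $2$, or at most $K/\ell^2$ if it must have $\ell$ or more vertices. By centrality, some piece other than $H'$ has at least $\ell$ vertices. Hence
$$
\kappa\leq K\ell\,(L^{-1}+\ell^{-2})\leq KL^{-1/2}.
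$$
We now fix $L$ large enough that \eqref{eq:absorb} gives $\AAA(\hat g)\leq C\Lambda$.

\paragraph{Step 7: the first steps.}
It remains to bound $\Lambda$. For a cut $\sigma=(H,v)$ taking $Y$ to $Y_0$, let $X^\sigma$ be the core after the cut. Let $I_\sigma$ indicate that all its small pieces, including trivial ones, are clusters. If $X$ has law $\nu(\cdot\mid Y)$, then $X^\sigma$ has law $\nu(\cdot\mid Y_0,I_\sigma=1)$. So, with $b_\sigma=E(g-\hat g\mid Y_0,I_\sigma=1)$,
$$
\hat g(Y)-\hat g(Y_0)=E\{g(X)-g(X^\sigma)\mid Y\}+b_\sigma .
$$
Also $\hat\nu(Y)/|H|=\hat\nu(Y_0)\,t_\sigma E(I_\sigma\mid Y_0)$, where $t_\sigma=z(H)/\{|H|\prod z(H_i)\}$. Therefore
\begin{equation}\label{eq:Lambda}
\Lambda\leq2\EE_r(g)+C\ell\sum_{Y_0}\hat\nu(Y_0)\beta(Y_0),\qquad
\beta(Y_0)=\sum_\sigma t_\sigma b_\sigma^2E(I_\sigma\mid Y_0),
\end{equation}
the last sum being over the cuts that lead to $Y_0$.

Condition on $Y_0$ and put $S=\sum t_\sigma b_\sigma I_\sigma$, so that $\beta=E\{(g-\hat g)S\}$. By \eqref{eq:zcut}, a cut with $j$ pieces has $t_\sigma\leq Kn^{1-j}/\prod|H_i|$. A core has at most $n$ clusters. So by Lemma~\ref{le:cuts}(a), for any $X$ the sum of $t_\sigma I_\sigma(X)$ over cuts with one prescribed piece is at most $K$.

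Removing a small cluster $H'$ from $X$ changes $I_\sigma$ only if $H'$ is a piece of $\sigma$, or if $H'$ contains a trivial piece of $\sigma$. By the Cauchy--Schwarz inequality,
$$
\{S(X)-S(X-H')\}^2\leq K\sum\nolimits_1t_\sigma b_\sigma^2I_\sigma(X)+KL\sum\nolimits_2t_\sigma b_\sigma^2I_\sigma(X-H'),
$$
where the sums run over these two kinds of cut. Insert this into \eqref{eq:small}. The first sum contributes at most $K\beta$, since a cut has at most $r$ pieces. For the second, use the last expression in \eqref{eq:small}. The small clusters meeting $r$ given vertices have total $z$-weight at most $K_L$, so it contributes at most $K_L\beta$. Thus $\var S\leq K_L\beta$, and hence $\beta\leq K_L\var(g\mid Y_0)$.

Combining this with \eqref{eq:two}, \eqref{eq:Lambda} and Step 6 gives $\var_\nu g\leq K_L\EE_q(g)$, with $q=\max(L,r)$. \qed

\subsection*{Appendix 6: Junction trees}

\begin{proof}[Proof of Proposition \ref{pr:jt}]
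We use the description of junction trees in Thomas and Green (2009). For a separator $S$, divide the $t$ cliques containing $S$ into $m$ classes, by the transitive closure of the relation that two cliques intersect in more than $S$. A uniform junction tree is obtained by choosing, independently for each distinct $S$, a uniform set of links among these cliques that forms a spanning tree on the classes.

By the weighted form of Cayley's formula, the number of these links at a clique in a class of size $s$ is the sum of independent $\mathrm{Bernoulli}(1/s)$ and $\mathrm{Binomial}(m-2,1/t)$ variables. Its mean is at most $2$. With probability at least $1/(2e)$ it takes its least value, which is $1$ if $s=1$ and $0$ otherwise.

Let $xy$ be removable in $G$, lying in the clique $A=\{x,y\}\cup S$, and put $G'=G-xy$. At most $2^k$ distinct separators lie in $A$. So in at least $\mu(G)/C$ junction trees $J$, all the counts at $A$ take their least values. In such a tree the separators at $A$ are distinct and none contains another. In particular, if a neighbour of $A$ contains $\{x\}\cup S$, then every other neighbour contains $y$ and not $x$; likewise with $x$ and $y$ exchanged. These facts imply the conditions for disconnecting $x$ and $y$ in each of the four cases of Green and Thomas (2013, \S3.2).

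The clique $A$ has at most $k$ vertices and $2^k$ neighbours. So some junction tree $J'$ of $G'$ is proposed from $J$ with probability at least $1/(Cn)$. The reverse proposal also has probability at least $1/(Cn)$. The equilibrium probability of a step from $G$ to $G'$ is therefore at least
\begin{equation}\label{eq:flow}
\frac1{Cn}\min\left\{\pi(G),\ \pi(G')\frac{\mu(G)}{\mu(G')}\right\}.
\end{equation}

Fix one such $J'$, and consider the link across which $x$ and $y$ are reconnected. In a uniform spanning tree, an edge has probability at least the reciprocal of the degree of either end, and distinct edges are negatively correlated (Lyons and Peres, 2016, Ch.~4). So a uniform junction tree of $G'$ contains this link with probability at least $n^{-2}$. Given that it does, the two end cliques have expected total degree at most $C$. Thus at least $\mu(G')/(2n^2)$ trees contain the link and have total degree at most $2C$ at its ends. The connect move sends these to junction trees of $G$, and is at most $2^{2C}$ to one. Hence $\mu(G')\leq Cn^2\mu(G)$.

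By \eqref{eq:ratio}, the quantity \eqref{eq:flow} is now at least $\pi(G)/\{K(n+\lambda n^3)\}$. This proves the result for sweeps of one step. The step has non-negative spectrum, so further steps can only increase the Dirichlet form.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Aizenman, M. and Newman, C.~M. (1984). Tree graph inequalities and critical behavior in percolation models. {\em Journal of Statistical Physics}, {\bf 36}, 107--43.
\item Anari, N., Liu, K., Oveis Gharan, S., and Vinzant, C. (2019). Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. {\em Proceedings of the 51st ACM Symposium on Theory of Computing}, 1--12.
\item Barvinok, A. and Samorodnitsky, A. (2011). Computing the partition function for perfect matchings in a hypergraph. {\em Combinatorics, Probability and Computing}, {\bf 20}, 815--35.
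\item Boudou, A.-S., Caputo, P., Dai Pra, P., and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. {\em Journal of Functional Analysis}, {\bf 232}, 222--58.
\item Castellv\'i, J., Drmota, M., Noy, M., and Requil\'e, C. (2023). Chordal graphs with bounded tree-width. arXiv:2301.00194.
\item Chen, X., Chen, Z., Chen, Z., Yin, Y., and Zhang, X. (2025). Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406.
\item Dawid, A.~P. and Lauritzen, S.~L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. {\em The Annals of Statistics}, {\bf 21}, 1272--317.
\item Frydenberg, M. and Lauritzen, S.~L. (1989). Decomposition of maximum likelihood in mixed graphical interaction models. {\em Biometrika}, {\bf 76}, 539--55.
\item Giudici, P. and Green, P.~J. (1999). Decomposable graphical Gaussian model determination. {\em Biometrika}, {\bf 86}, 785--801.
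\item Green, P.~J. and Thomas, A. (2013). Sampling decomposable graphs using a Markov chain on junction trees. {\em Biometrika}, {\bf 100}, 91--110. arXiv:1104.4079.
\item H\'ebert-Johnson, \'U., Lokshtanov, D., and Vigoda, E. (2023). Counting and sampling labeled chordal graphs in polynomial time. arXiv:2308.09703.
\item Jones, B., Carvalho, C., Dobra, A., Hans, C., Carter, C., and West, M. (2005). Experiments in stochastic computation for high-dimensional graphical models. {\em Statistical Science}, {\bf 20}, 388--400.
\item Kangas, K., Niinim\"aki, T., and Koivisto, M. (2015). Averaging of decomposable graphs by dynamic programming and sampling. {\em Proceedings of the 31st Conference on Uncertainty in Artificial Intelligence}.
\item Kijima, S., Kiyomi, M., Okamoto, Y., and Uno, T. (2010). On listing, sampling, and counting the chordal graphs with edge constraints. {\em Theoretical Computer Science}, {\bf 411}, 2591--601.
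\item Kondratiev, Y., Kuna, T., and Ohlerich, N. (2013). Spectral gap for Glauber type dynamics for a special class of potentials. {\em Electronic Journal of Probability}, {\bf 18}.
\item Lauritzen, S.~L. (1996). {\em Graphical Models}. Clarendon Press, Oxford.
\item Levin, D.~A. and Peres, Y. (2017). {\em Markov Chains and Mixing Times}, 2nd edn. American Mathematical Society, Providence.
\item Lyons, R. and Peres, Y. (2016). {\em Probability on Trees and Networks}. Cambridge University Press.
\item McDiarmid, C., Steger, A., and Welsh, D.~J.~A. (2005). Random planar graphs. {\em Journal of Combinatorial Theory, Series B}, {\bf 93}, 187--205.
\item Meil\u{a}, M. and Jaakkola, T. (2006). Tractable Bayesian learning of tree belief networks. {\em Statistics and Computing}, {\bf 16}, 77--92.
\item Srebro, N. (2003). Maximum likelihood bounded tree-width Markov networks. {\em Artificial Intelligence}, {\bf 143}, 123--38.
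\item Sun, W. and Bez\'akov\'a, I. (2020). Sampling random chordal graphs by MCMC (student abstract). {\em Proceedings of the AAAI Conference on Artificial Intelligence}, {\bf 34}.
\item Thomas, A. and Green, P.~J. (2009). Enumerating the junction trees of a decomposable graph. {\em Journal of Computational and Graphical Statistics}, {\bf 18}, 930--40.
\item Yang, Y., Wainwright, M.~J., and Jordan, M.~I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. {\em The Annals of Statistics}, {\bf 44}, 2497--532.
\item Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. {\em The Annals of Statistics}, {\bf 51}, 1058--85.
\end{list}

\end{document}
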